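# Tight Bounds on Seller's Loss under Known Supply-Dependent Valuation Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a seller posts a price in each of $T$ periods to a buyer whose valuation is an unknown integer that stays in $[0,\ldots,N]$. The valuation changes by a rule that the seller knows in advance. Each valuation is a non-decreasing function of the previous one, and this function may depend on the time and on the remaining supply. This is a model of Belegradek, Kalpakis and Yesha; we assume that the supply does not run out. The loss in a period is the current valuation minus the profit made. How small can the seller keep the cumulative loss?

For a constant valuation the answer is known to be $\Theta(N\log\log\min\{N,T\})$, both on average and in the worst case. We show that dependence on the supply separates these two measures. We construct rules under which every deterministic pricing algorithm has maximum loss
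$$\Omega\big(N\min\{\sqrt{T\log T},\ \log N/\log\log N\}\big),$$
and we prove a matching upper bound for all rules. If valuations never increase in time, the tight bound has $\sqrt T$ in place of $\sqrt{T\log T}$, and it equals $(1+o(1))N\log N/\log\log N$ when $T\ge\log^2N$. In contrast, every rule admits average loss $O(N\log\log\min\{N,T\})$, and a randomized seller achieves this in expectation for every initial valuation.

**Keywords:** *Pricing strategies, loss functions, lower bounds, on-line learning, search trees, randomization.*

## 1 Introduction

We determine how much profit a seller must lose while learning a valuation that changes in a known way. We use the model of Belegradek, Kalpakis and Yesha [1, Section 5], which has the following features:

- In each period $t=0,\ldots,T-1$ the seller posts a price. One unit is sold if the price is at most the buyer's valuation $X_t$. The seller observes only whether a deal occurred.
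- The valuation obeys $X_{t+1}=g_t(X_t,m_t)$, where $m_t$ is the remaining supply and $g_t$ is non-decreasing in its first argument. In [1], valuations are net of the seller's costs, and warehouse rent makes those costs depend on the supply.
- The seller knows the family of functions $g_t$. The only unknown is $X_0$.

We assume that valuations stay in $[0,\ldots,N]$ and that the initial supply is at least $T$. We call a family *depreciating* if valuations never increase in time, which is the case emphasized in [1].

For constant valuations, [1] studies the total (equivalently, average) loss and the maximum loss. It places both the best average loss and the best maximum loss between $\Omega(N)$ and $O(N\log N)$. For changing valuations it proposes a dynamic program for the profit, but gives no bounds on the loss. Our main question is "is a known change of the valuation as harmless as no change at all?"

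The constant case is well understood. Karp, Koutsoupias, Papadimitriou and Shenker [3] met the same loss function in congestion control and found the order $N\log\log N$. Kleinberg and Leighton [4] proved the bound $\Theta(\log\log T)$ for real valuations in $[0,1]$; their lower bound also holds on average and for randomized sellers. The rate $\log\log T$ persists for valuations that are linear in an observed context of fixed dimension [5].

Polynomial losses are known when the change is *unknown* to the seller. Paes Leme, Sivan, Teng and Worah [6] treat bounded drift per period. Feng and Rezaeimoghadam [2] obtain the rate $1+\sqrt{TV}$, up to a logarithmic factor, for total drift $V$. Zou, Li and Zheng [7] let purchases affect later demand, with random valuations and unknown transitions. For the present model we know of no lower bound beyond the one for constant valuations.

Let $n=\min\{N,T\}$ and $\lambda=\log N/\log\log N$. The table summarizes our results. Each entry is the optimal loss, divided by $N$, for the worst family in its class.

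| Class of families | Maximum loss of a deterministic seller | Average loss, or worst expected loss of a randomized seller |
|---|---|---|
| Constant valuation [3, 4] | $\Theta(\log\log n)$ | $\Theta(\log\log n)$ |
| Independent of the supply | $\Theta(\log\log n)$ | $\Theta(\log\log n)$ |
| Depreciating | $\Theta(\min\{\sqrt T,\lambda\})$ | $\Theta(\log\log n)$ |
| All families | $\Theta(\min\{\sqrt{T\log T},\lambda\})$ | $\Theta(\log\log n)$ |

The last two rows are the main results. For $N\ge2^T$ they give a doubly exponential gap between deterministic and randomized pricing, although there is no noise and only one hidden number. In that range, a deterministic seller who knows the worst depreciating family does only a constant factor better than one who knows only that valuations never increase.

Section 2 fixes the notation, and Section 3 bounds the total loss. Section 4 constructs the hard families, and Section 5 shows that no family is harder by more than a constant factor. Section 6 lists the remaining questions.

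## 2 Preliminaries

Throughout, $N,T\ge4$, and $\log$ is the binary logarithm. Prices $P_t$ are integers in $[0,\ldots,N+1]$. A period without a deal is a *miss*. As in [1], the loss at time $t$ is $X_t$ in case of a miss and $X_t-P_t$ in case of a deal. The *loss on input* $X_0$ is the sum of these losses over $t<T$.

Let $M\ge T$ be the initial supply. If $r$ misses occurred before time $t$, then $m_t=M-t+r$. We therefore write $g_{t,r}(x)=g_t(x,M-t+r)$. A *family* $\mathcal G$ is an arbitrary collection of non-decreasing maps $g_{t,r}$ from $[0,\ldots,N]$ to itself. It is *depreciating* if $g_{t,r}(x)\le x$ for all $t,r,x$. For $t\ge T$ we let $g_{t,r}$ be the identity.

Let $ml(\mathcal G)$ be the minimum, over deterministic pricing algorithms that know $\mathcal G$, of the maximum loss over all inputs. Let $ML(N,T)$ be the largest value of $ml(\mathcal G)$, and let $ML^{\downarrow}(N,T)$ be its largest value over depreciating families.

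A *history* is a binary word $h=h_0h_1\ldots$, in which 1 denotes a deal and 0 a miss. Its *level* $r(h)$ is its number of zeros, and $h[t]$ is its prefix of length $t$. The valuation after history $h$ is $f_h(X_0)$, where $f_h$ is the identity for the empty word and
$$f_{h0}=f_{h1}=g_{|h|,r(h)}\circ f_h. \tag{1}$$
Every $f_h$ is non-decreasing. Moreover, for every word $v$,
$$f_{hv}=G\circ f_h,\quad\text{where $G$ is non-decreasing and depends only on $v$, $|h|$ and $r(h)$.} \tag{2}$$

Bounded values of $N$ or $T$ are covered by the inequalities
$$\lfloor N/2\rfloor\le ML^{\downarrow}(N,T)\le ML(N,T)\le N\min\{N,T\}. \tag{3}$$
For the lower bound, consider the first period on inputs $\lceil N/2\rceil$ and $N$. For the upper bound, always post the largest valuation consistent with the history. Then deals lose nothing, and each miss eliminates an input.

## 3 Bounding the Total Loss

First, we show that no family is hard on average. We use successive linear searches whose accuracy is roughly squared at each stage, as in [3, 4]. The added ingredient is a random delay before each search. The delay makes the history almost independent of the input, so the family cannot stretch the particular interval that the seller has found.

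**Theorem 3.1** *Let $n=\min\{N,T\}$. For every family and every probability distribution $p$ of $X_0$, some deterministic algorithm has expected loss at most $N(\log\log n+386)$. For every family, some randomized algorithm has at most this expected loss on every input.*

**Proof:** Let $\mu$ be the average of $p$ and the uniform distribution. Put
$$d_i=8\cdot2^{2^i},\qquad \varepsilon_i=2\cdot4^{-i}\,2^{-2^i}.$$
Then $\varepsilon_0=1$, $\varepsilon_{i+1}=2\varepsilon_i/d_i$ and $d_i\varepsilon_i=16\cdot4^{-i}$.

We build nested partitions $\Pi_i$ of $[0,\ldots,N]$ into intervals, called *cells*. Each cell of $\Pi_i$ is a singleton or has $\mu$-mass at most $\varepsilon_i$. The partition $\Pi_0$ has one cell. To refine a cell of $\Pi_i$, repeatedly remove its longest initial interval of mass at most $\varepsilon_{i+1}$, or a single point if there is no such interval. Two consecutive pieces have total mass above $\varepsilon_{i+1}$, so there are at most $d_i$ pieces.

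The algorithm runs stages $i=0,\ldots,k-1$, where $k=\lceil\log\log n\rceil+1$. Stage $i$ has $2d_i$ periods, numbered from 0. It starts with a current cell $C\in\Pi_i$, whose pieces are $C_1<\cdots<C_m$. Below, $h$ is the current history.

1. Draw $\sigma_i$ uniformly from $[0,\ldots,d_i-1]$.
2. For $j=1,2,\ldots$ until the first miss, post in period $\sigma_i+j$ the price $f_h(\min C_{j+1})$ if $j<m$, and the price $N+1$ if $j=m$.
3. If the miss occurs at $j$, replace $C$ by $C_j$.

In all other periods, including those after the last stage, post $f_h(\min C)$.

By monotonicity, $X_0\le\max C$ and $X_t\ge f_h(\min C)$ at all times. Hence each completed stage has exactly one miss, and misses lose at most $kN$ in total.

Nothing is lost after the last stage. If $n=T$, the sales period has ended by then. If $n=N$, then $\varepsilon_k<1/(N+1)$, while any two points have mass at least $1/(N+1)$. So $C$ is a singleton and $X_t=f_h(\min C)$.

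It remains to bound the loss from deals. Every price is at least $f_h(\min C)$. It can happen that $X_0<\min C$, since different inputs may merge, but then a deal loses nothing. If $X_0\in C$, a deal loses at most
$$\omega_h(C)=f_h(\max C)-f_h(\min C).$$

Fix a time $t$ in stage $i$, an input $x$ and a history $h$ of length $t$. If $x$ lies in the current cell, then $x$ determines the index $j$ of every past miss. The positions of the zeros of $h$ then determine $\sigma_0,\ldots,\sigma_{r(h)-1}$. So, on input $x$, the probability that the history is $h$ and $x$ lies in the current cell is at most
$$\nu(h)=\prod_{l<r(h)}d_l^{-1}.$$
A possible history has one zero in each earlier stage and at most one in stage $i$. Therefore $\sum_h\nu(h)\le2^i+2^{i+1}$. Also $\sum_{C'\in\Pi_i}\omega_h(C')\le N$, and $\omega_h$ vanishes on singletons. Under $\mu$, the expected loss from a deal at time $t$ is thus at most
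$$\sum_h\nu(h)\sum_{C'\in\Pi_i}\mu(C')\,\omega_h(C')\le3\cdot2^i\varepsilon_iN.$$
Stage $i$ contributes at most $96\cdot2^{-i}N$, and all stages together at most $192N$. Since $p\le2\mu$, the expected loss under $p$ is at most $(k+384)N$. Some fixed choice of the delays does at least as well.

The second claim follows from the minimax theorem, because there are finitely many inputs and finitely many deterministic algorithms. ■

Second, we observe that the delays are unnecessary when the supply plays no role.

**Corollary 3.2** *If $g_{t,r}$ does not depend on $r$, then $ml(\mathcal G)\le N(\log\log n+O(1))$.*

**Proof:** Now $\omega_h=\omega_t$ depends only on $t=|h|$. Replace the mass of an interval by
$$\rho(C)=\sum_i\ \sum_{t\text{ in stage }i}\frac{\omega_t(C)}{2^{i+2}d_iN}\le1.$$
This is a sum of weights of the gaps between consecutive points of $C$. Greedy refinement again gives at most $d_i$ pieces, since each piece except the last, together with the gap after it, weighs more than $\varepsilon_{i+1}$.

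Take all delays to be zero. On every input, the deals of stage $i$ lose at most $2^{i+2}d_i\varepsilon_iN=64\cdot2^{-i}N$. The term $t=0$ gives every gap a weight of at least $1/(64N)$. Hence, when $n=N$, one additional stage makes all cells singletons. ■

**Remark 1:** The order $N\log\log n$ is optimal even for constant valuations. Kleinberg and Leighton [4] prove that every seller loses $\Omega(\log\log n)$ in expectation over $n$ periods against a fixed valuation $v$ drawn uniformly from $[0,1]$. An algorithm for our model can be used there by taking $X_0=\lfloor(N+1)v\rfloor$ and dividing its prices by $N+1$. Rounding adds less than 1 to its rescaled loss.

## 4 Forcing a Large Maximum Loss

We now construct families that keep the possible valuations in two well separated groups. To sell to both groups, the seller must underprice the upper one. To find the true group, the seller must risk a miss. The family then splits the surviving group again. The difficulty is to do this for all histories with monotone functions that see only $t$ and $r$. We do it by making different histories lead to exactly the same set of valuations.

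First, we give a general construction. Fix integers $1\le K\le T_0\le T$. A *scheme* consists of *states* $(t,r,a)$, generated from the initial state $(0,0,0)$. We call $a$ the *depth*, and we write $S_{t,r}$ for the set of depths of the states with given $t$ and $r$. A pair $(t,r)$, and each of its states, is *final* if $t=T_0$ or $r=K$.

For each non-final pair, the scheme specifies a map $\pi=\pi_{t,r}$ from $S_{t,r}$ to the non-negative integers such that
$$\pi(a')\ge\pi(a)+2\quad\text{whenever }a'>a. \tag{4}$$
The state $(t,r,a)$ has a *deal edge* to $(t+1,r,\pi(a))$ and a *miss edge* to $(t+1,r+1,\pi(a)+1)$.

Each depth $a$ that occurs has a *window* $W_a$. The windows are disjoint integer intervals $W_0>W_1>\cdots$ in $[0,\ldots,N]$.

**Lemma 4.1** *Suppose that every window has at least $2B$ elements, where $B=(eT_0/K)^K$. Then there is a family with the following property. For every deterministic algorithm there are an input and a path from the initial state to a final state, such that the loss on that input is at least the sum of*

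- *$\min W_a$ for each miss edge of the path that leaves depth $a$, and*
- *$|W_a|/2$ for each deal edge of the path that leaves depth $a$.*

*If every $\pi_{t,r}$ is the identity, the family is depreciating.*

**Proof:** Put $\kappa(t,r)=1$ for final pairs and $\kappa(t,r)=\kappa(t+1,r+1)+\kappa(t+1,r)$ otherwise. This counts the paths to final states. A path is determined by the times of its misses, so $\kappa(t,r)\le\sum_{j\le K}\binom{T_0}{j}\le B$.

We give each state $\sigma=(t,r,a)$ a set $J(\sigma)\subseteq W_a$ of $\kappa(t,r)$ valuations. For a final state, $J(\sigma)=\{\max W_a\}$. Otherwise $J(\sigma)=L(\sigma)\cup U(\sigma)$, where $L(\sigma)$ consists of the $\kappa(t+1,r+1)$ smallest elements of $W_a$ and $U(\sigma)$ of the $\kappa(t+1,r)$ largest. Thus $\min U(\sigma)-\max L(\sigma)\ge|W_a|/2$.

Let $g_{t,r}$ map $U(\sigma)$ increasingly onto the set $J$ of the deal successor of $\sigma$, and $L(\sigma)$ increasingly onto that of the miss successor. These images lie in $W_{\pi(a)}$ and $W_{\pi(a)+1}$. By (4), the resulting partial map is increasing on the union of the sets $J(t,r,a)$, $a\in S_{t,r}$. Extend it by giving $x$ the image of the largest point of its domain that is at most $x$, or 0 if there is none. All remaining functions are the identity.

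Given an algorithm, construct a path as follows. At state $\sigma$, if the price is at most $\max L(\sigma)$, report a deal and select $U(\sigma)$. Otherwise report a miss and select $L(\sigma)$. Follow the corresponding edge.

Each selected set is mapped bijectively onto the next set $J$. Pulling back the single element of the final set gives an input whose valuation lies in the selected set at every step. On this input all the reports are correct. A miss loses at least $\min W_a$, and a deal loses at least $\min U(\sigma)-\max L(\sigma)$.

Finally, suppose that $\pi$ is the identity. Then $L(\sigma)$ moves to a lower window. The set $U(\sigma)$ consists of the largest elements of $W_a$ and is mapped increasingly into $W_a$. So no point moves up, and the extension preserves this property. ■

Second, we apply the lemma to the simplest scheme.

**Theorem 4.2** ***(Depreciating families.)*** *We have $ML^{\downarrow}(N,T)=\Omega(N\min\{\sqrt T,\lambda\})$. If $T\ge\log^2N$, then $ML^{\downarrow}(N,T)\ge(1-o(1))N\lambda$ as $N\to\infty$.*

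**Proof:** Let every $\pi$ be the identity, so that the depth equals $r$. Fix $0<\varepsilon<1$, and place $K+1$ consecutive windows of size $w=\lfloor\varepsilon N/(K+1)\rfloor$ at the top of the range. A path to a final state has $K$ misses or at least $T_0-K$ deals. Provided that $w\ge2B$, Lemma 4.1 gives
$$ML^{\downarrow}(N,T)\ge\min\{(1-\varepsilon)KN,\ (T_0-K)w/2\}. \tag{5}$$

For the first claim we may assume, by (3), that $\min\{\sqrt T,\lambda\}$ is large. Take $\varepsilon=1/2$, $K=\lfloor\frac12\min\{\sqrt T,\lambda\}\rfloor$ and $T_0=4K^2$. Then $B=(4eK)^K\le N^{1/2+o(1)}$, so $w\ge2B$. Both terms in (5) are $\Omega(KN)$.

For the second claim take $K=\lfloor(1-\varepsilon)\lambda\rfloor$ and $T_0=\lfloor\log^2N\rfloor$. Then $eT_0/K=(\log N)^{1+o(1)}$, so $B=N^{1-\varepsilon+o(1)}$ and $w\ge2B$ for large $N$. Since $T_0/K^2\to\infty$, the minimum in (5) is eventually its first term, which is $((1-\varepsilon)^2-o(1))N\lambda$. As $\varepsilon$ is arbitrary, the claim follows. ■

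Third, we use rising valuations to gain a factor of $\sqrt{\log T}$. The preceding scheme needs $K$ windows, so each has size only $O(N/K)$. The next scheme has fewer, larger windows near the top and periodically lifts all states back into them. Each lift increases the number of states that must be kept apart, and we can afford logarithmically many lifts.

**Theorem 4.3** ***(General families.)*** *We have $ML(N,T)=\Omega(N\min\{\sqrt{T\log T},\lambda\})$.*

**Proof:** Let $m\ge1$, $A=4^m$, $K=mA$ and $T_0=mA^2$. We show that $ML(N,T)\ge KN/64$ whenever
$$T\ge T_0\quad\text{and}\quad N\ge24K(3A)^K. \tag{6}$$

Divide the first $T_0$ periods into $m$ *epochs* of length $A^2$. At the first time $t$ of each epoch put
$$\pi_{t,r}(a)=2\,\mathrm{rank}(a)+(r\bmod A),$$
where $\mathrm{rank}(a)$ is the number of elements of $S_{t,r}$ smaller than $a$. At all other times let $\pi$ be the identity. Since $A$ is even, every state has $a\equiv r\pmod2$. Hence (4) holds at all times.

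We claim that
$$|S_{jA^2,r}|\le2^{\,j+\lfloor r/A\rfloor}. \tag{7}$$
This is clear for $j=0$. A state $((j+1)A^2,r,a)$ descends from a state $(jA^2,r',a')$ with $r'\le r$. After the first step of the epoch, the difference between the depth and the number of misses does not change. Therefore
$$a-r=2\,\mathrm{rank}(a')-A\lfloor r'/A\rfloor.$$
For $q=\lfloor r'/A\rfloor$, the rank has at most $2^{j+q}$ possible values by induction. Summing over $0\le q\le\lfloor r/A\rfloor$ proves (7).

At a non-final state that begins an epoch, $j\le m-1$ and $\lfloor r/A\rfloor\le m-1$. So every rank is below $A/4$, and $\pi(a)<2A$. Within an epoch the depth then increases only by one per miss. In particular, all depths are below $3A+K$.

Give the first $3A$ windows the size $\lfloor N/(12A)\rfloor$, and the next $K$ windows the size $\lfloor N/(12K)\rfloor$. They fit in the upper half of the range. Here $B=(eA)^K$, so by (6) each window has at least $2B$ elements. In Lemma 4.1, every miss now costs at least $N/2$. Every deal at depth below $3A$ costs at least $N/(48A)$.

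A path with $K$ misses costs at least $KN/2$. Any other path to a final state passes through all $m$ epochs. An epoch with at least $A$ misses costs at least $AN/2$. In an epoch with fewer misses, all states after the first have depth below $3A$, and at least $A^2-A\ge3A^2/4$ of them are left by deal edges. Such an epoch costs at least $AN/64$. This proves the bound $KN/64$.

Choose the largest $m$ that satisfies (6); if there is none, use (3). Since $m+1$ fails, either $T=O(m16^m)$ or $\log N=O(K\log K)$. In the first case $\sqrt{T\log T}=O(K)$, and in the second $\lambda=O(K)$. ■

## 5 Matching the Lower Bounds

First, we give explicit algorithms for depreciating families.

**Theorem 5.1** *We have $ML^{\downarrow}(N,T)\le2N\sqrt T$. Also, $ML^{\downarrow}(N,T)\le(1+o(1))N\lambda$ as $N\to\infty$, uniformly in $T$.*

**Proof:** For the first bound, let $\delta=\lfloor N/\sqrt T\rfloor$. Keep an upper bound $u$ on the valuation, initially $N$, and post $\max\{u-\delta,0\}$. A deal loses at most $\delta$. After a miss, lower $u$ by $\delta+1$. There are at most $\sqrt T$ misses, so the loss is at most $2N\sqrt T$. This algorithm does not use the family.

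For the second bound, fix integers $Q\ge2$ and $\delta\ge0$. Let $S$ be the set of current valuations consistent with the history, and let $u=\max S$. Neither $|S|$ nor $u$ ever increases. If $|S|=1$, post $u$. Otherwise let $y$ be the element of $S$ with exactly $\lceil|S|/Q\rceil$ smaller elements, and post $\max\{y,u-\delta\}$. While $|S|>1$, there are three cases.

- A deal loses at most $\delta$ and multiplies $|S|$ by at most $1-1/Q$. This happens at most $Q\ln(N+1)$ times.
- A miss at price $y$ leaves at most $\lceil|S|/Q\rceil$ valuations. This happens at most $\lceil\log_Q(N+1)\rceil$ times.
- A miss at price $u-\delta$ lowers $u$ by at least $\delta+1$. This happens at most $N/(\delta+1)$ times.

Put $L=\log\log N$, $\delta=\lfloor NL^2/\log N\rfloor$ and $Q=\lceil(\log N)/L^4\rceil$. The second case costs at most $(1+o(1))N\lambda$. The other two cost $O(N\log N/L^2)=o(N\lambda)$. ■

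For general families, a miss need not make lasting progress, since valuations can rise again. We argue indirectly. If no good algorithm exists, a greedy procedure produces a witness under which every history is expensive. We then show that every witness has a cheap history.

Second, then, we construct the witness. Let $\theta:\{0,1\}^T\to[0,\ldots,N]$ be non-decreasing in the lexicographic order. For any word $h$, let $lo(h)$ and $hi(h)$ be the values of $\theta$ on the first $T$ letters of $h000\ldots$ and of $h111\ldots$, respectively. Then
$$lo(h)\le lo(hv)\le hi(hv)\le hi(h),\qquad hi(h0)\le lo(h1).$$
Define
$$c_h(x)=r(h)+\frac1N\sum_{t:\,h_t=1}\Big(f_{h[t]}(x)-f_{h[t]}\big(hi(h[t]0)\big)\Big),\qquad c(h)=c_h(hi(h)).$$
The function $c_h$ is non-decreasing, and every term of $c(h)$ is non-negative.

**Lemma 5.2** *If $ml(\mathcal G)>CN$, then there is a non-decreasing $\theta$ such that $c(w)>C$ for all $w\in\{0,1\}^T$.*

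**Proof:** The function $c_w$ involves $\theta$ only on words that precede $w$. So we can process the words in lexicographic order. Let $\theta(w)$ be the least $x\le N$ that satisfies $c_w(x)>C$ and is at least the previous value of $\theta$ (at least 0 for the first word). If this always succeeds, we are done.

Otherwise put $\theta=N+1$ from the first failure on. For each input $x$, let $w(x)$ be the first word with $\theta(w)>x$. By construction, $c_{w(x)}(x)\le C$. For $|h|<T$, the word $w(x)$ begins with $h1$ exactly when $hi(h0)\le x<hi(h1)$. Consider the algorithm that, after history $h$, posts $f_h(hi(h0))$ if this interval is non-empty, and posts $N+1$ otherwise.

We claim that whenever the history is $h$, there is an input $y\ge X_0$ such that $w(y)$ begins with $h$ and $f_h(y)=f_h(X_0)$. Initially take $y=X_0$. For the inductive step put $z=hi(h0)$.

- After a miss, either the interval is empty or $y<z$. In both cases $w(y)$ begins with $h0$.
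- After a deal with $y\ge z$, the word $w(y)$ begins with $h1$.
- After a deal with $y<z$, we have $f_h(y)\le f_h(z)\le f_h(X_0)=f_h(y)$. We replace $y$ by $z$, whose word begins with $h1$.

By (1), the two valuations remain equal, which proves the claim.

The final history is therefore $w=w(y)$ for some $y\ge X_0$. The loss is at most $Nc_w(X_0)\le Nc_w(y)\le CN$, a contradiction. ■

Third, we describe a random process that produces cheap histories. Fix a non-decreasing $\theta$, and put
$$I(h)=[f_h(lo(h)),\,f_h(hi(h))].$$
Two words $h,h'$ of equal length and level are *separated* if $\max I(h)\le\min I(h')$ or $\max I(h')\le\min I(h)$. By (2), they remain separated when the same suffix is appended to both. A set of words of equal length is *separated* if any two of its members of equal level are separated.

The idea is that an expensive continuation of $h$ contains a wide gap between valuations. A random threshold falls in that gap with probability proportional to its width, and then $h$ receives two children in the next separated set. The extra children compensate for the cost in an exponential potential, of the kind that is standard in on-line learning.

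Fix an integer $D\ge5$ and let $\eta=1/(11D)$. For a word $h$ write
$$h^j=h1^j0,\qquad z_j=hi(h^j),\qquad F_s=f_{h1^s},$$
so that $z_0\le z_1\le\cdots$. Define
$$\ell_j(h)=\frac1N\sum_{s<j}\big(F_s(z_j)-F_s(z_s)\big)\in[0,j],\qquad \ell(h)=\frac1D\sum_{j<D}\ell_j(h).$$
Since $z_j\le hi(h)$, we have
$$c(h^j)\le c(h)+1+\ell_j(h). \tag{8}$$
The *weight* of $h$ is
$$\psi(h)=e^{-\eta c(h)}\big(1+8\eta\,\ell(h)\big)\le2e^{-\eta c(h)}.$$

A *random step* replaces each word of a set by its children. One of the following options is drawn, and the same draw is used for all the words.

- **Plain step.** Each $j\in[0,\ldots,D-1]$ has probability $1/(2D)$. The only child of $h$ is $h^j$.
- **Splitting step.** Each pair $0\le s<j<D$ has probability $1/(D(D-1))$, and a threshold $\tau$ is drawn uniformly from $[0,\ldots,N-1]$. The word $h$ has the *upper child* $h^j$ if $F_{s+1}(z_{j-1})>\tau$. It has the *lower child* $h1^s01^{j-s-1}0$ if $F_{s+1}(z_s)\le\tau$.

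Every word has at least one child, because $z_s\le z_{j-1}$. All its children have length $|h|+j+1$.

**Lemma 5.3** *Apply a random step to a separated set. Then:*

*(a) the children form a separated set;*

*(b) at most one word of each level has two children;*

*(c) for each word $h$, the expected total weight of its children is at least $(1-24\eta)\psi(h)$.*

**Proof:** (a) Two children of the same kind and level come from separated parents by a common suffix. It remains to compare an upper child of $h$ with a lower child of $h'$ of the same level. Use primes for the quantities belonging to $h'$.

The prefixes $h1^{s+1}$ and $h'1^s0$ have equal length and level, and both are followed by $1^{j-s-1}0$. Let $G$ be the common map given by (2). By (1), $f_{h'1^s0}=F'_{s+1}$. So the interval of the lower child ends at or below $G(F'_{s+1}(z'_s))\le G(\tau)$. Since $lo(h^j)\ge z_{j-1}$, the interval of the upper child begins at or above $G(F_{s+1}(z_{j-1}))\ge G(\tau)$.

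(b) Now let $G$ be the map in (2) for the suffix $1^{s+1}$ at the given level. If $h$ has two children, then $G(\min I(h))\le\tau<G(\max I(h))$. This cannot hold for two separated words.

(c) Write $\ell=\ell(h)$ and $\ell'=\frac1D\sum_{j<D}\ell(h^j)$. Given a splitting pair $(s,j)$, the probability of two children is
$$\gamma_{s,j}=\frac{F_{s+1}(z_{j-1})-F_{s+1}(z_s)}N.$$
In the sum defining $\ell_j(h)$, bound the term $s=0$ by 1, and use $z_s\ge z_{s-1}$ in the other terms. For $j\le D-2$ this gives
$$\ell_j(h)\le1+\sum_{s\le j}\gamma_{s,j+1}.$$
Also $\ell_{D-1}(h)\le D$. Summing, we obtain $\sum_{s<j<D}\gamma_{s,j}\ge D(\ell-2)$. Hence the expected number of children is at least
$$1+\frac1{D^2}\sum_{s<j<D}\gamma_{s,j}\ \ge\ 1+11\eta(\ell-2). \tag{9}$$

By (8), the cost $c$ of a child exceeds $c(h)$ by at most $\Delta$, where
$$\Delta=\begin{cases}1+\ell_j(h),&\text{for the child }h^j,\\ 2+\ell_s(h)+\ell_{j-s-1}(h^s),&\text{for a lower child.}\end{cases}$$
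We bound the expected sum of $\Delta$ over the children, as if both were always present in a splitting step. A splitting step with a given $j$, or with a given $s$, has probability at most $1/D$. So plain children contribute $(1+\ell)/2$, upper children at most $1/2+\ell$, and lower children at most $1+\ell+\frac D{D-1}\ell'$. The total is at most
$$2+3\ell+2\ell'. \tag{10}$$

After division by $e^{-\eta c(h)}$, the weight of any child is at least $1-\eta\Delta$. For a plain child we have $\eta\Delta\le1/2$, so this quotient is at least $1-\eta\Delta+4\eta\,\ell(h^j)$. The additional term contributes $2\eta\ell'$ in expectation. By (9) and (10), the expected sum of the quotients is at least
$$1+11\eta(\ell-2)-\eta(2+3\ell+2\ell')+2\eta\ell'=1+8\eta\ell-24\eta\ \ge\ (1-24\eta)(1+8\eta\ell).$$
■

Fourth, we repeat the step until the witness has no valuations left to distinguish.

**Theorem 5.4** *We have $ML(N,T)=O(N\min\{\sqrt{T\log T},\lambda\})$.*

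**Proof:** Let $b\ge1$ and $D\ge5$ be integers, and put $k=11bD$. Assume that
$$4k\le2^b\quad\text{and}\quad\min\Big\{N,\binom Tb\Big\}\le(D/12)^b. \tag{11}$$
We prove that every family satisfies
$$ml(\mathcal G)\le N\big(50b+11D\ln(4k)\big). \tag{12}$$

Suppose that $ml(\mathcal G)>CN$, and take $\theta$ from Lemma 5.2. Call a word $h$ *open* if $lo(h)<hi(h)$. Open words are shorter than $T$.

Every word that is not open has $c(h)>C$. Indeed, if $|h|\ge T$, then $c(h)\ge c(h[T])>C$. If $|h|<T$, then $\theta$ is constant on the extensions of $h$, so appending ones up to length $T$ does not change $c(h)$.

Start from the set $H_0$ containing only the empty word, whose weight is at least 1. Obtain $H_{i+1}$ from $H_i$ by an independent random step, keeping only the $k$ heaviest children if there are more than $k$. By Lemma 5.3(a), every $H_i$ is separated.

The levels in $H_i$ lie between $i$ and $2i$. For $i<b$, Lemma 5.3(b) therefore gives at most $k+b$ children. The discarded children carry at most a fraction $b/k=\eta$ of the weight. By Lemma 5.3(c),
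$$\mathbb E\sum_{h\in H_b}\psi(h)\ge(1-25\eta)^b. \tag{13}$$

Next we bound the probability that $H_b$ contains an open word. Let $j_1,\ldots,j_b$ be the values of $j$ drawn in the steps. Each such sequence has probability at most $(3/(2D))^b$. We count in two ways the sequences that can produce an open word.

1. The partial sums of the numbers $j_i+1$ must all be below $T$. So there are at most $\binom Tb$ such sequences.
2. Fix the set of steps at which the lower child is taken; there are $2^b$ choices. The resulting word then determines the sequence. All the resulting words end in 0 and have the same number of zeros, so none is a prefix of another. Their intervals $[lo(h),hi(h)]$ thus have disjoint interiors, and at most $N$ of the words are open. So there are at most $2^bN$ such sequences.

By (11), the probability is at most $\min\{N,\binom Tb\}(3/D)^b\le4^{-b}$.

Every word has weight at most 2, and a word that is not open has weight at most $2e^{-\eta C}$. So (13) gives
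$$(1-25\eta)^b\le2k\,4^{-b}+2k\,e^{-\eta C}.$$
Since $25\eta\le1/2$ and $4k\le2^b$, the first term on the right is at most half of the left side. Using $1-25\eta\ge e^{-50\eta}$, we obtain $e^{-50\eta b}\le4k\,e^{-\eta C}$. Thus $C\le50b+11D\ln(4k)$, which proves (12).

For large $T$, take $b=\lceil\sqrt{T\log T}\rceil$ and $D=\lceil33T/b\rceil$. Then $\binom Tb\le(eT/b)^b\le(D/12)^b$, so (11) holds, and (12) is $O(N\sqrt{T\log T})$.

For large $N$, take $b=\lceil2\lambda\rceil$ and $D=\lceil12\sqrt{\log N}\rceil$. Then $(D/12)^b\ge(\log N)^\lambda=N$, so (11) holds, and (12) is $O(N\lambda)$.

Bounded values of $T$ or $N$ are covered by (3). ■

**Remark 2:** Our loss is measured along the valuations that actually occur. For supply-independent families, it equals the shortfall against a seller who knows $X_0$. For supply-dependent families that shortfall can be $\Omega(NT)$ even on average, for a trivial reason. Let $g_{t,0}$ be the identity, let $g_{t,r}=0$ for $r\ge1$, and let $X_0$ be $\lceil N/2\rceil$ or $N$ with equal probability. The seller must either underprice the high input for half of the sales period or risk destroying the low one.

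## 6 Conclusions

We determined, up to constant factors and for all $N$ and $T$, the worst optimal average and maximum losses in the known-change model of [1], assuming bounded valuations and sufficient supply. Dependence on the supply does not change the order of the average loss. It raises the deterministic maximum loss to $\Theta(N\min\{\sqrt{T\log T},\lambda\})$, and to $\Theta(N\min\{\sqrt T,\lambda\})$ for depreciating families. For long sales periods, no deterministic guarantee for all families improves on the $O(N\log N)$ of binary search by more than a factor of order $\log\log N$.

Three questions remain. The algorithm behind Theorem 5.4 comes from Lemma 5.2, whose construction as stated examines all $2^T$ histories, so a simple explicit algorithm would be of interest. We obtained the leading constant for long sales periods only for depreciating families. Finally, our hard families use steep functions, and we have not determined how the loss depends on a bound on their slopes.
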